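# Six Vertices Suffice to Recognize the Random Cluster Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether counts of small subgraphs can tell that a large graph follows the random cluster graph model, when the number and the sizes of the clusters are unknown. We show that subgraphs on six vertices suffice: the model is exactly the equality case of one inequality between three signed subgraph densities. We also give a stability bound that does not depend on the number of clusters, and we show that five vertices do not suffice. For $m$ equal clusters, the best previous bound was $4m^2-m$ vertices.

## 1 Introduction

In a *random cluster graph*, the vertices are divided into clusters $V_1,\dots,V_m$. Each pair is joined independently, with probability $p$ inside a cluster and with probability $r<p$ otherwise. Write $\Delta=p-r$. Shamir and Tsur [14] recover the clusters even when these are many and of unequal sizes, and they caution that real data may not obey the model. This raises a question that comes before clustering: can we check that a graph fits the model, without finding the clusters or knowing how many there are?

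Two cases are classical. Without noise, a graph is a union of disjoint cliques if and only if it has no induced path on three vertices. With noise and one cluster, the densities of edges and 4-cycles decide the matter [5]. With noise and $m$ clusters, the known criteria use subgraphs that grow with $m$. We show that no growth is needed.

A *kernel* is a bounded symmetric measurable function $U:\Omega^2\to\mathbb R$, where $\Omega$ is $[0,1]$ or a finite set, with the uniform probability measure $\mu$. A *graphon* is a kernel with values in $[0,1]$. We identify a graph with its adjacency matrix. The *density* of a simple graph $F$ in $U$ is
$$t(F,U)=\int\prod_{uv\in E(F)}U(x_u,x_v)\prod_{u\in V(F)}dx_u .$$
A *cluster kernel* is the indicator $Z$ of $\bigcup_iV_i\times V_i$, for a countable family of disjoint measurable sets $V_i$. The sets need not cover $\Omega$, as uncovered points stand for clusters of negligible size. The model corresponds to the graphons $r+\Delta Z$.

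Let $\Theta$ consist of two vertices joined by three internally disjoint paths of lengths 2, 2 and 3. Like $C_6$ and $K_{2,4}$, it has six vertices.

**Theorem 1.1.** *For every graphon $W$ and every real $r$,*
$$t(\Theta,W-r)^2\le t(C_6,W-r)\,t(K_{2,4},W-r).$$
*Equality holds if and only if $W=r+\Delta Z$ almost everywhere, for some real $\Delta$ and some cluster kernel $Z$. In that case $\Delta=t(\Theta,W-r)/t(C_6,W-r)$, unless $W=r$.*

The difference of the two sides is a polynomial in $r$ whose coefficients are determined by the subgraphs on six vertices. Thus no parameter has to be known: a nonconstant $W$ fits the model exactly when this polynomial has a real root at which $t(\Theta,W-r)>0$.

The second result is quantitative, and applies to every finite graph. Let $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. For given $p>r$, define
$$\operatorname{dist}(G)=\min_Z\|G-r-\Delta Z\|_\square ,$$
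where $Z$ ranges over the cluster kernels on the vertex set of $G$. Write $U^j$ for the operator powers of $U$, and put $A=U^2$ and $d(x)=\int U(x,y)\,dy$. The *defect* of $U$ is
$$\Lambda(U)=\iint\big(U^3(x,y)-d(x)A(x,y)\big)^2+\big(A(x,y)^2-d(x)A(x,y)\big)^2\,dx\,dy .$$
Expanding the squares gives a linear combination of the densities of five graphs, each on six vertices.

**Theorem 1.2.** *Let $G$ be a graph on $n$ vertices, and let $U=(G-r)/\Delta$. Then*
$$\operatorname{dist}(G)\le 40000\,\Delta\,\Lambda(U)^{1/6},$$
*and clusters that attain this bound can be found in $O(n^3)$ arithmetic operations. For $r>0$ the exponent $1/6$ cannot be increased.*

We made no attempt to reduce the constant. The last result shows that six is the right number.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $Z$ be a cluster kernel on $[0,1]$ in which some three clusters have the same positive measure, and let $0<\Delta\le c\min(r,1-r)$. Then there is a graphon $W$ with $t(F,W)=t(F,r+\Delta Z)$ for all $F$ on at most five vertices, which is not of the form $r'+\Delta'Z'$ for any $r',\Delta'$ and any cluster kernel $Z'$.*

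Some condition on the noise is needed here, in view of the case $p=1$, $r=0$. We do not know whether the conclusion holds for all $0<r<p<1$.

### 1.1 Previous Results

Say that a model is *forced by $K$ vertices* if every graphon with the same densities of all graphs on at most $K$ vertices has the same block structure. Chung, Graham and Wilson [5] showed that the model with one cluster is forced by four vertices. Lovász and Sós [9] proved that every block model with $m$ parts is forced by finitely many vertices. Table 1 lists the later improvements.

| Paper | Cluster sizes | Number of vertices |
|---|---|---|
| Lovász & Sós [9] | arbitrary | $(10m)^m+m$ |
| Spencer [15] | distinct | $8m-4$ |
| Lovász [8] | arbitrary | $4(2m+3)^8$ |
| Grzesik, Král' & Pikhurko [6] | arbitrary | $4m^2-m$ |
| Grzesik, Král' & Pikhurko [6] | distinct | $2m+1$ |
| This paper | equal | $6$ |
| This paper | $q$ different values | $\max(6,\min(2q+1,m+1))$ |

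Table 1: Number of vertices that force a model with $m\ge2$ clusters. The last two rows are Corollary 6.3.

The earlier bounds hold for general block models, where "distinct" refers to the degrees of the parts. Ours are specific to the cluster model. On the other hand, the earlier results force one model at a time, while Theorem 1.1 describes the whole family, over all $m$ and all sizes, by one equation.

The statistical literature treats related questions. Allman, Matias and Rhodes [1] identify parameters from small subgraphs, assuming that the model holds. Lei [7] tests the fit of a block model after estimating a given number of clusters. Bangachev and Bresler [2] use small signed subgraphs to distinguish block models from a graph without clusters.

### 1.2 Outline of our approach

Expressing a structural condition as the vanishing of the square of a combination of rooted densities is a standard method [9, 11]. The obstacle is that the condition $U(x,y)\in\{0,1\}$ requires a double edge, which cannot be observed in a graph. We use instead the equation
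$$U^3(x,y)=A(x,y)^2. \tag{1}$$
For a cluster kernel, both sides equal $\mu(V_i)^2$ on $V_i\times V_i$ and vanish elsewhere. In the other direction, (1) shows that $U^3$ is both positive semidefinite and pointwise nonnegative. This gives an upper bound on the operator $U$, and the diagonal of (1) shows that the bound is attained.

For Theorem 1.2, we join two vertices if their signed codegree is close to both of their signed degrees. We show that adjacent vertices of the new graph have almost the same neighborhood on average. We then group the vertices by their neighborhoods, as is common in correlation clustering [3].

For Theorem 1.3, we match cumulants instead of densities. For vertex-transitive kernels only the edge and fourteen other small graphs matter. Eleven of the fourteen cumulants can be moved freely, and a model with three clusters leaves room in the remaining three.

Section 2 gives notation and known results. Sections 3, 4 and 5 prove the three theorems, and Section 6 derives consequences. A list of symbols follows the references.

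## 2 Preliminaries

A graph $F$ has $v(F)$ vertices and $e(F)$ edges. Products of two-variable functions are operator products on $L^2(\Omega)$, unless the arguments are displayed. A one-variable function acts by multiplication, so $(dA)(x,y)=d(x)A(x,y)$ and $(Ad)(x,y)=A(x,y)d(y)$.

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$ and $L^2$ norms. We use the inequalities $\|S\|_\square\le\min(\|S\|,\|S\|_1)$, $\|S\|\le\|S\|_2$ and $\|ST\|_2\le\|S\|\,\|T\|_2$. The notation $S\preceq T$ means that $T-S$ is positive semidefinite.

Expanding the product shows that $t(F,\alpha+\beta U)$ is a linear combination of the densities of subgraphs of $F$ in $U$. If $F$ is connected and has an edge, then
$$t(F,Z)=\sum_i\mu(V_i)^{v(F)}. \tag{2}$$
Also $\Lambda(Z)=0$. We need three known results.

**Theorem 2.1** (Löwner–Heinz, see [13])**.** *If $0\preceq S\preceq T$ are bounded operators on a Hilbert space, then $S^{1/3}\preceq T^{1/3}$.*

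**Theorem 2.2** ([4])**.** *If the kernels $U,U'$ are bounded in absolute value by $L\ge1$, then $|t(F,U)-t(F,U')|\le4e(F)L^{e(F)-1}\|U-U'\|_\square$.*

**Theorem 2.3** ([10])**.** *Every sequence of graphs has a subsequence $G_j$ such that, for some graphon $W$, $t(F,G_j)\to t(F,W)$ for all $F$.*

## 3 The equality case

**Lemma 3.1.** A kernel $U$ that satisfies (1) almost everywhere is almost everywhere equal to a cluster kernel.

*Proof.* Let $u_x=U(x,\cdot)\in L^2(\Omega)$. Equation (1) reads
$$\langle u_x,Uu_y\rangle=\langle u_x,u_y\rangle^2 .$$
We first show that it also holds for $y=x$, for almost every $x$. Let $\nu$ be the distribution of $u_x$. The continuous function $(u,u')\mapsto\langle u,Uu'\rangle-\langle u,u'\rangle^2$ vanishes $\nu\times\nu$-almost everywhere, so it vanishes whenever $u$ and $u'$ lie in the support of $\nu$. As $L^2(\Omega)$ is separable, $u_x$ lies in this support for almost every $x$. (This is the idea behind pure kernels [8].)

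The right side of (1) is the Gram kernel of the vectors $u_x\otimes u_x$. Hence $U^3\succeq0$, and so $U\succeq0$. Let $\lambda_i>0$ be the nonzero eigenvalues of $U$, with orthonormal eigenfunctions $f_i$. For $j\ge2$ put
$$h_j(x)=\langle u_x,U^{j-2}u_x\rangle=\sum_i\lambda_i^jf_i(x)^2,$$
and let $g=h_4^{1/3}$, a bounded function. We have shown that $h_3=h_2^2$. By Cauchy–Schwarz, $h_3^2\le h_2h_4$. Therefore
$$h_2\le g\qquad\text{and}\qquad h_3\le g^2. \tag{3}$$

By (1), the kernel $U^3$ is nonnegative, and its row integrals are $\int A(x,y)^2dy=\|Uu_x\|_2^2=g(x)^3$. Thus for every $f$,
$$\langle f,(g^3-U^3)f\rangle=\frac12\iint U^3(x,y)\,(f(x)-f(y))^2\ge0 .$$
Theorem 2.1 gives $U\preceq g$. Together with (3), this yields
$$0\le\sum_i\lambda_i^3\langle f_i,(g-U)f_i\rangle=\int gh_3-\int h_4=\int g\,(h_3-g^2)\le0 .$$

So both inequalities are equalities. From the second one and (3) we get $h_3=g^2$, and hence $h_2=g$. From the first one, since $g-U\succeq0$, we get $gf_i=\lambda_if_i$ for all $i$. It follows that $A=gU=Ug$ and $U^3=g^2U$.

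Equation (1) now says that $g(x)^2U(x,y)=g(x)^2U(x,y)^2$. Where $g(x)=0$ we have $u_x=0$, as $\|u_x\|_2^2=h_2(x)=g(x)$. Therefore $U$ takes only the values 0 and 1, almost everywhere.

For almost every pair with $U(x,y)=1$, we have $\langle u_x,u_y\rangle=g(x)=g(y)>0$, and so $u_x=u_y\ne0$. For almost every pair with $U(x,y)=0$, we have $\langle u_x,u_y\rangle=0$. Hence $U$ is the indicator of the event $u_x=u_y\neq0$. Up to a null set, this is the cluster kernel with clusters $\{x:u_x=u\}$, where $u$ runs over the nonzero atoms of $\nu$. ∎

*Proof (Theorem 1.1).* Let $U_0=W-r$ and $A_0=U_0^2$. The three densities are
$$t(C_6,U_0)=\iint U_0^3(x,y)^2,\qquad t(K_{2,4},U_0)=\iint A_0(x,y)^4,$$
$$t(\Theta,U_0)=\iint U_0^3(x,y)A_0(x,y)^2 .$$
So the inequality is Cauchy–Schwarz. Suppose that equality holds. If $U_0=0$ there is nothing to prove. Otherwise $U_0^3$ and $A_0$ are nonzero, and $A_0(x,y)^2=\Delta U_0^3(x,y)$ for some $\Delta\ne0$. Then $U_0/\Delta$ satisfies (1), and Lemma 3.1 applies.

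Conversely, if $U_0=\Delta Z$, then by (2) the densities of $C_6$, $\Theta$ and $K_{2,4}$ are $\Delta^6s$, $\Delta^7s$ and $\Delta^8s$, where $s=\sum_i\mu(V_i)^6$. ∎

## 4 Graphs with small defect

In this section $U$ is a kernel on a finite set, and $\tau>0$ satisfies $\Lambda(U)\le\tau^6$. The clusters are built by the following procedure.

**Cluster**$(U,\tau)$:

1. Let $X=\{x:|d(x)|>\tau\}$.
2. Let $H(x,y)=1$ if $|A(x,y)-d(z)|<|d(z)|/2$ for both $z=x$ and $z=y$. Otherwise let $H(x,y)=0$.
3. Let $\Gamma=1_XH1_X$, $N_x=\{y:\Gamma(x,y)=1\}$ and $\gamma(x)=\mu(N_x)$. For nonempty $N_x,N_y$ let $J(x,y)=\mu(N_x\triangle N_y)/\mu(N_x\cup N_y)$.
4. Let $\psi(x)=\int_{N_x}J(x,y)\,dy$. Call $x$ *good* if $\gamma(x)>0$ and $\psi(x)\le\gamma(x)/16$.
5. Put two good vertices $x,x'$ in the same cluster if $J(x,x')\le\frac12$.

We begin with the last step. The Jaccard distance $J$ satisfies the triangle inequality [12].

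**Lemma 4.1.** Step 5 defines a cluster kernel $Z$, and $\|\Gamma-Z\|_1\le42\int\psi$.

*Proof.* Let $x,x'$ be good, with $J(x,x')\le\frac12$. The set $N_x\cap N_{x'}$ has measure at least $\frac12\max(\gamma(x),\gamma(x'))$. So the average of $J(x,y)+J(y,x')$ over this set is at most $\frac14$, and $J(x,x')\le\frac14$. Hence the relation in step 5 is transitive.

A pair with $\Gamma=1$ and $Z=0$ either has an endpoint that is not good, or has $J>\frac12$. Such pairs have measure at most $(2\cdot16+2)\int\psi$.

To count the pairs with $Z=1$ and $\Gamma=0$, fix a good vertex $x$ with cluster $V_i$. Let $S=\{y\in N_x:J(x,y)\le\frac12\}$. Then $\mu(N_x\setminus S)\le\gamma(x)/8$, so every $x'\in V_i$ has $\mu(N_{x'}\cap S)\ge\gamma(x)/4$. For $y\in S$ we have $\mu(N_x\cup N_y)\le2\gamma(x)$, and so $\mu(N_y\setminus N_x)\le2\gamma(x)J(x,y)$. Counting the edges between $V_i\setminus N_x$ and $S$ in two ways gives
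$$\mu(V_i\setminus N_x)\,\gamma(x)/4\le2\gamma(x)\psi(x).$$
Thus these pairs have measure at most $8\int\psi$. ∎

It remains to show that $\Gamma$ is close to $U$ and that $\int\psi=O(\tau)$. Let $w=1/d$ on $X$ and $w=0$ elsewhere. Let $b=\max(|d|,\tau)$, so that $|w|\le1/b\le1/\tau$. Define
$$Q=U^3-dA,\qquad E=A-dH,\qquad M=1_XH=wA-wE .$$
By assumption, $\|Q\|_2\le\tau^3$.

**Lemma 4.2.** $\|wE\|_2\le6\tau$ and $\|w^2Eb\|_2\le6\tau$.

*Proof.* Fix $x,y$. Write $a=A(x,y)$, $D=\max(|d(x)|,|d(y)|)$ and $s=|a-d(x)|+|a-d(y)|$. We claim that $D\,|E(x,y)|\le3|a|s$.

If $H(x,y)=1$, then $D\le2|a|$ and $|E(x,y)|\le s$. If $H(x,y)=0$, then $E(x,y)=a$, and it suffices to show that $s\ge D/3$. Otherwise both $|d(x)|$ and $|d(y)|$ would be at least $D-s>2s$, which gives $H(x,y)=1$.

By the definition of $\Lambda$ and the symmetry of $A$, the function $3|a|s$ has $L^2$ norm at most $6\tau^3$. Finally, both $|w(x)|$ and $w(x)^2b(y)$ are at most $D/\tau^2$. ∎

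**Lemma 4.3.** $\|b^{-1}U\|\le4$, $\|U-M\|\le13\tau$ and $\|M-\Gamma\|_1\le14\tau$.

*Proof.* Let $\lambda_i,f_i$ be the eigenvalues and orthonormal eigenfunctions of $U$. For any function $\varphi$,
$$\iint\Big(\sum_i\varphi(x,\lambda_i)f_i(x)f_i(y)\Big)^2=\sum_i\int\varphi(x,\lambda_i)^2f_i(x)^2\,dx .$$
The choice $\varphi=\lambda^2(\lambda-d(x))$ gives $\|Q\|_2^2$. So if $|\varphi|\le C\lambda^2|\lambda-d(x)|$, the sum on the left has $L^2$ norm at most $C\tau^3$.

Split $U=U_0+U_1$, where $U_1$ contains the eigenvalues with $|\lambda|>2\tau$. For such $\lambda$,
$$\Big|\frac\lambda b-\operatorname{sgn}\lambda\Big|\le\frac{|\lambda-d|}{\tau}\le\frac{\lambda^2|\lambda-d|}{4\tau^3}.$$
Hence $\|b^{-1}U_1\|\le1+\frac14$. Since $\|b^{-1}U_0\|\le2$, the first bound follows.

For the same $\lambda$,
$$|\lambda-w\lambda^2|\le\frac{\lambda^2|\lambda-d|}{2\tau^2}.$$
Indeed, on $X$ the left side is $|\lambda||\lambda-d|/|d|$, and outside $X$ it is $|\lambda|\le2|\lambda-d|$. Hence $\|U_1-wU_1^2\|\le\tau/2$. Also $\|U_0-wU_0^2\|\le2\tau+4\tau$. Adding $\|wE\|\le6\tau$ gives the second bound.

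Lastly,
$$\|M-\Gamma\|_1=\langle1,M1_{X^c}\rangle\le\langle d,1_{X^c}\rangle+13\tau\le14\tau. \qquad ∎$$

The next lemma says that the codegree in $H$ of a typical edge $xy$ of $\Gamma$ is close to $d(x)$.

**Lemma 4.4.** Let $R=wMM^{T}-\Gamma$. Then $\|R\|_2\le209\tau$.

*Proof.* We have $M^T=Aw-E^Tw$ and $\Gamma=1_XM^T$. Moreover, $w^2QU+wQ=w^2U^4-1_XA$. Substituting these,
$$R=(w^2Q)(Uw)+wQw-(w^2Eb)(b^{-1}U)(Uw)+(1_X-wM)(wE)^T .$$
By Lemma 4.3, $\|Uw\|=\|wU\|\le4$ and $\|wM\|\le4+13$. Using Lemma 4.2, the four terms have $L^2$ norms at most $4\tau$, $\tau$, $96\tau$ and $108\tau$. ∎

**Lemma 4.5.** $\int\psi\le916\tau$.

*Proof.* Let $d'(x)=\int M(x,y)\,dy$. Lemma 4.3 gives $\int|d'-d|\le13\tau$ and $\int|\gamma-d|\le27\tau$. For $y\in N_x$ put $\beta(x,y)=\mu(N_x\setminus N_y)/\gamma(x)$. Then $J(x,y)\le\beta(x,y)+\beta(y,x)$, so
$$\int\psi\le2\int\!\!\int_{N_x}\beta(x,y)\,dy\,dx .$$

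If $|d(x)|>2\gamma(x)$, the inner integral is at most $\gamma(x)\le|\gamma(x)-d(x)|$. Otherwise we use, for $y\in N_x$, the bound
$$\mu(N_x\setminus N_y)\le d'(x)-(MM^T)(x,y)=d'(x)-d(x)-d(x)R(x,y).$$
It shows that the inner integral is at most $|d'(x)-d(x)|+2\int|R(x,y)|\,dy$. Altogether, $\int\psi\le2(27+13+418)\tau$. ∎

*Proof (Theorem 1.2).* Take $\tau=\Lambda(U)^{1/6}$. If $\Lambda(U)=0$, let $\tau\to0$, noting that the output of the procedure is the same for all small $\tau$. By Lemmas 4.1, 4.3 and 4.5,
$$\|U-Z\|_\square\le\|U-M\|+\|M-\Gamma\|_1+\|\Gamma-Z\|_1\le(13+14+42\cdot916)\tau<40000\tau .$$
Multiplying by $\Delta$ gives the bound. Computing $\Lambda$ and running the procedure take a constant number of matrix products and $O(n^2)$ further operations.

For the exponent, let $G$ be a random graph with edge probability $r-\epsilon\Delta$, and let $n\to\infty$. With high probability $\Lambda(U)=(\epsilon^3+\epsilon^4)^2+o(1)$, while the edge density alone shows that $\operatorname{dist}(G)\ge\epsilon\Delta-o(1)$. Now let $\epsilon\to0$. ∎

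## 5 Subgraphs on five vertices

Let $Z_3$ be the identity matrix on three points, which represents three equal clusters. We build a different kernel with the same densities on at most five vertices. All kernels in the construction are on finite sets. A kernel is *transitive* if its automorphism group acts transitively on the points.

For a graph $F$ without isolated vertices, let $\kappa(F,K)$ be the joint cumulant of the variables $K(x_u,x_v)$, $uv\in E(F)$, where the $x_u$ are independent uniform points. With $\pi$ ranging over the partitions of $E(F)$,
$$\kappa(F,K)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}t(P,K),\qquad t(F,K)=\sum_\pi\prod_{P\in\pi}\kappa(P,K). \tag{4}$$

Let $K\oplus K'$ be the kernel $K(x,y)+K'(x',y')$ on the product of the two sets. This operation preserves transitivity and adds cumulants. Multiplying $K$ by $s$ multiplies $\kappa(F,K)$ by $s^{e(F)}$. Adding a constant to $K$ changes only the cumulant of a single edge.

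Suppose that $K$ is transitive, and that $F$ has at least two edges and is not 2-connected. Then $E(F)$ splits into two nonempty parts with at most one common vertex. Given the point at this vertex, the two families of variables are independent, and their distributions do not depend on the point. So the families are independent, and $\kappa(F,K)=0$.

It therefore suffices to match the cumulants on the set $\mathcal F$ of the fourteen 2-connected graphs with three to five vertices. Write $\kappa(K)\in\mathbb R^{\mathcal F}$ for their vector. We divide $\mathcal F$ into *types* according to the pair $(v,e)$. We order the types by increasing $e/(v-1)$, and break ties by decreasing $e$:
$$(5,5),\ (4,4),\ (5,6),\ (3,3),\ (4,5),\ (5,7),\ (5,8),\ (4,6),\ (5,9),\ (5,10).$$

The first two types are $C_5$ and $C_4$. Type $(5,6)$ consists of $K_{2,3}$ and the *house*, a 5-cycle with a chord. Type $(5,8)$ consists of the wheel with four spokes and the graph $K_4^+$, obtained by joining a new vertex to two vertices of $K_4$.

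For a type $T$, let $\mathcal C_T$ be the set of vectors $z\in\mathbb R^T$ for which some sequence of transitive kernels has cumulants tending to $z$ on $T$, and to 0 on all earlier types. By the rules above, $\mathcal C_T$ is a closed convex cone.

**Lemma 5.1.** For every kernel $S$, transitive or not, $(t(F,S))_{F\in T}\in\mathcal C_T$.

*Proof.* Let $S$ be defined on $\mathbb Z_h$. On $\mathbb Z_h\times[N]^{\mathbb Z_h}$ define
$$K_N\big((i,a),(i',a')\big)=\sum_{l\in\mathbb Z_h}1[a_l=a'_l]\,S(i+l,i'+l).$$
This kernel is preserved by permuting the values in any coordinate of $a$, and by the map $(i,(a_l)_l)\mapsto(i+1,(a_{l+1})_l)$. So it is transitive.

Expand $\kappa(F,K_N)$ by (4), and choose a summand $l$ for every edge. The choices of $l$ and the partition $\pi$ have a common refinement. The corresponding term is $O(N^{-\sum\operatorname{rk}P})$, where $P$ runs over the classes of the refinement, and $\operatorname{rk}P$ is the number of edges in a spanning forest of $P$. The cycle matroid of a 2-connected graph is connected, so $\sum\operatorname{rk}P\ge v(F)$ whenever there are at least two classes. Hence, as $N\to\infty$,
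$$\kappa(F,K_N)=N^{1-v(F)}\big(h\,t(F,S)+o(1)\big)\qquad(F\in\mathcal F).$$

Let $T=(v,e)$, and take the $\oplus$-sum of $L$ copies of $(Lh)^{-1/e}N^{(v-1)/e}K_N$. Its cumulant at a graph $F$ of type $(v',e')$ is
$$(Lh)^{1-e'/e}\,N^{(v-1)e'/e-(v'-1)}\,\big(t(F,S)+o(1)\big).$$
Let $N\to\infty$ and then $L\to\infty$. The limit is $t(F,S)$ on $T$, and 0 on the earlier types. ∎

**Lemma 5.2.** For $T=(5,6)$, the cone $\mathcal C_T$ contains every vector whose $K_{2,3}$ coordinate is nonnegative. For every later type, $\mathcal C_T=\mathbb R^T$.

*Proof.* Let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $\mathbb Z_2^2$, and let $S(x,y)=(\chi_1+\chi_2+\epsilon\chi_3)(x+y)$. The house and $K_{2,3}$ each consist of three paths between two vertices, of lengths $1,2,3$ and $2,2,2$ respectively. Their densities in $S$ are therefore $2(\epsilon+\epsilon^2+\epsilon^3)$ and $6\epsilon^2$. Letting $\epsilon\to0$ from both sides shows that $(\pm1,0)\in\mathcal C_{(5,6)}$. The constant kernel gives $(1,1)$. This proves the first claim.

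Let $T$ be a later type. If $\mathcal C_T\ne\mathbb R^T$, then $\mathcal C_T$ lies in a half-space. By Lemma 5.1, some nontrivial combination $\sum_{F\in T}c_F\,t(F,S)$ is then nonnegative for all $S$. We rule this out in three cases.

*The number of edges is odd.* Replacing $S$ by $-S$ shows that the combination vanishes identically. Take $S$ on $v$ points, with variable entries. The monomial $\prod_{ij\in E(F)}S(i,j)$ occurs in the density of $F$, and in that of no other graph of $T$. So all $c_F$ are zero.

*The type is $K_4$ or $K_5$.* Take for $S$ the adjacency matrix of this clique, with one edge given the weight $1$ or $-1$. The density takes both signs.

*The type is $(5,8)$.* If $S$ is supported on the edges of a 3-colorable graph, then $t(K_4^+,S)=0$. We show that the wheel has densities of both signs in such kernels. A triangle gives a positive density.

For a negative one, take the wheel itself. Give its spokes the weight $N$ and its rim edges the weight 1, and then negate the three edges of one triangle. Replace each rim vertex by $N^3$ twins, so that the hub has measure of order $N^{-3}$. The maps that do not send the hub to the hub contribute $O(1)$ to the density. The other maps contribute an amount of order $N$, with the sign of
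$$\operatorname{tr}\begin{pmatrix}0&P\\P&0\end{pmatrix}^4=-16,\qquad P=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$
Here the block matrix is the signed adjacency matrix of the rim, with each row multiplied by the sign of its spoke.

Thus the coefficient of the wheel is zero. Finally, let $S$ be $K_4$ with one edge given a small weight $\epsilon$. Then $t(K_4^+,S)$ has the sign of $\epsilon$, so the other coefficient is zero too. ∎

**Lemma 5.3.** Let $z\in\mathbb R^{\mathcal F}$ vanish at $C_4$ and $C_5$ and be nonnegative at $K_{2,3}$. For every $\eta>0$ there is a transitive kernel $K$ with $\|\kappa(K)-z\|_\infty\le\eta$.

*Proof.* Start with the zero kernel, and go through the eight types from $(5,6)$ onward. At each type, Lemma 5.2 provides a $\oplus$-summand that brings the cumulants of this type within $\eta/8$ of $z$, and changes the earlier ones by at most $\eta/8$. ∎

**Lemma 5.4.** There is a kernel $Y$ that takes at least three values and has $t(F,Y)=t(F,Z_3)$ for all $F$ on at most five vertices.

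*Proof.* Let $z^*=\kappa(Z_3)$. The kernel $Z_3-\frac13$ has zero row sums, so every graph with a leaf has density zero in it. By (4), its cumulants at $C_4$, $C_5$ and $K_{2,3}$ equal its densities. This gives
$$z^*_{C_4}=2\cdot3^{-4},\qquad z^*_{C_5}=2\cdot3^{-5},\qquad z^*_{K_{2,3}}=2\cdot3^{-6}>0 .$$

We first match the two cycles. Consider the transitive kernel $B(x,y)=\alpha x_1y_1+\beta x_2y_2+\beta x_3y_3$ on $\{\pm1\}^3$. Every graph with a vertex of odd degree has density zero in $B$. Hence $\kappa(K_{2,3},B)=0$ and $\kappa(C_j,B)=\alpha^j+2\beta^j$.

Move along the arc $\alpha^4+2\beta^4=z^*_{C_4}$, $\alpha\ge\beta\ge0$. The ratio $(\alpha^5+2\beta^5)/z^*_{C_5}$ is $2^{1/4}$ at $\beta=0$ and $(2/3)^{1/4}$ at $\alpha=\beta$. So it equals 1 at some point with $\alpha>\beta>0$. There the Jacobian of the two cumulants is $40\alpha^3\beta^3(\beta-\alpha)\ne0$.

By the inverse function theorem, there is a number $0<\delta<z^*_{K_{2,3}}$ and a continuous family of such kernels $B_u$, for $u\in[-\delta,\delta]^{\mathcal F}$, for which
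$$z(u)=z^*+u-\kappa(B_u)$$
vanishes at $C_4$ and $C_5$. The vector $z(u)$ is positive at $K_{2,3}$. Let $L$ bound $\|z(u)\|_\infty$ on the cube.

For each $F\in\mathcal F\setminus\{C_4,C_5\}$ and each sign $\sigma$, with only $\sigma=+1$ for $K_{2,3}$, Lemma 5.3 gives a transitive kernel $K_{F,\sigma}$ whose cumulant vector is within $\delta/23$ of $\sigma L$ times the unit vector of $F$. There are 23 such kernels. Put
$$Y_u=B_u\oplus\bigoplus_{F,\sigma}\Big(\frac{\max(\sigma z_F(u),0)}{L}\Big)^{1/e(F)}K_{F,\sigma}.$$
The scaling factors lie in $[0,1]$, so $\|\kappa(Y_u)-z^*-u\|_\infty\le\delta$. Thus the continuous map $u\mapsto u+z^*-\kappa(Y_u)$ sends the cube to itself. By Brouwer's theorem it has a fixed point, and there $\kappa(Y_u)=z^*$.

Let $Y$ be this $Y_u$, plus the constant that makes its edge density $\frac13$. Now $Y$ and $Z_3$ have the same cumulants on at most five vertices, and by (4) the same densities. Since $B_u$ takes at least three values, so does $Y$. ∎

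*Proof (Theorem 1.3).* Let $c=1/\max(1,\|Y\|_\infty)$, and let $S$ be the union of the three equal clusters. Divide $S$ into parts of equal measure, one for each point of $Y$. Let $U$ be the resulting copy of $Y$ on $S\times S$, and let $U=Z$ elsewhere.

Both $U$ and $Z$ vanish between $S$ and its complement. So by Lemma 5.4 they give the same density to every connected graph on at most five vertices, and hence to every graph on at most five vertices. The kernel $W=r+\Delta U$ is a graphon with the required densities. It takes at least three values on sets of positive measure, whereas $r'+\Delta'Z'$ takes at most two. ∎

The number three in Theorem 1.3 cannot be lowered, because two equal clusters are forced by five vertices. Indeed, suppose that $U$ has their densities. The eigenvalues of $U-\frac12$ satisfy $\sum\lambda_i^4=2^{-4}$ and $\sum\lambda_i^5=2^{-5}$, so $U(x,y)-\frac12=\frac12f(x)f(y)$ with $\int f^2=1$. The edge density gives $\int f=0$, and two triangles with a common vertex give $\int f^4=1$. Hence $f=\pm1$, each on half of the space.

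## 6 Testing the model and the cluster sizes

Fix $0\le r<p\le1$. We first restate Theorem 1.1 for finite graphs.

**Corollary 6.1.** *Let $G_j$ be a sequence of graphs, and let $U_j=(G_j-r)/\Delta$. Then $\operatorname{dist}(G_j)\to0$ if and only if*
$$t(C_6,U_j)-2t(\Theta,U_j)+t(K_{2,4},U_j)\to0 .$$

*Proof.* The expression is the squared $L^2$ distance between the two sides of (1). It vanishes for cluster kernels, so Theorem 2.2 gives one direction. For the other, by Theorem 2.3 every subsequence has a further subsequence with a limit graphon $W$. By Lemma 3.1, $(W-r)/\Delta$ is a cluster kernel. Hence $\Lambda(U_j)\to0$, and Theorem 1.2 applies. ∎

**Corollary 6.2.** *For $0<\epsilon<1$ and $n\ge n_0(\Delta,\epsilon)$, there is a test that makes $O(\Delta^{-4}\epsilon^{-12})$ nonadaptive adjacency queries and has the following guarantees, each with probability at least $2/3$. It accepts a random cluster graph, whatever the number and the sizes of its clusters. It rejects every graph with $\operatorname{dist}(G)>\epsilon$.*

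*Proof.* By Hoeffding's inequality and a union bound over pairs of vertex sets, a random cluster graph has $\operatorname{dist}(G)=O(n^{-1/2})$ with high probability. Theorem 2.2 then gives $\Lambda(U)=O(\Delta^{-8}n^{-1/2})$. If $\operatorname{dist}(G)>\epsilon$, then Theorem 1.2 gives $\Lambda(U)>\theta=(\epsilon/(40000\Delta))^6$.

The pairs among six independent random vertices give an unbiased estimate of $\Lambda(U)$, of absolute value $O(\Delta^{-8})$. Average $O(\Delta^{-16}\theta^{-2})$ such estimates, and accept if the result is below $\theta/2$. ∎

Larger subgraphs are needed only to determine the cluster sizes.

**Corollary 6.3.** *Consider a model with $m$ clusters, whose measures $a_1,\dots,a_m$ sum to 1 and take $q$ different values. It is forced by $\max(6,\min(2q+1,m+1))$ vertices. This is optimal for $m\ge3$ equal clusters when $\Delta\le c\min(r,1-r)$, and for $m\ge5$ clusters of distinct sizes.*

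*Proof.* Let $W$ have the densities of the model on at most $K\ge6$ vertices. Then $(W-r)/\Delta$ satisfies (1), so it is a cluster kernel. Let its clusters have measures $b_1,b_2,\dots$, and let $b_0$ be the uncovered measure. By (2), $\sum_{i\ge1}b_i^j=\sum_ia_i^j$ for $2\le j\le K$.

Suppose that $K\ge2q+1$. Let $\xi$ be the measure of the cluster of a random point, with $\xi=0$ for an uncovered point. Its first $2q$ moments are the same as in the model. So $E\prod_a(\xi-a)^2=0$, where $a$ runs over the $q$ values. Hence $\xi$ takes only these values, and the moments determine their probabilities. This determines the $b_i$.

Suppose that $K\ge m+1$. Taking logarithms shows that $e^{b_0z}\prod_{i\ge1}(1+b_iz)$ and $\prod_i(1+a_iz)$ have the same Taylor coefficients up to $z^{m+1}$. The last of these is zero, so $b_0=0$ and at most $m$ of the $b_i$ are nonzero. The two functions are therefore the same polynomial.

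The first optimality claim is Theorem 1.3. For the second we perturb the sizes while keeping their power sums (compare [6]). If the $a_i$ are distinct and $\eta>0$ is small, then $z\prod_i(z+a_i)+\eta$ has $m+1$ negative roots $-b_1,\dots,-b_{m+1}$. By Newton's identities, the $b_i$ and the $a_i$ have the same first $m$ power sums. By (2), the two models agree on all graphs with at most $m$ vertices. ∎

## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $\Delta$ | $p-r$ | 1 |
| $t(F,U)$ | Density of $F$ in $U$ | 1 |
| $Z$ | A cluster kernel | 1 |
| $\Theta$ | Two vertices joined by paths of lengths 2, 2, 3 | 1 |
| $A$, $d$ | Signed codegree $U^2$ and signed degree | 1 |
| $\Lambda(U)$ | Defect of $U$ | 1 |
| $\operatorname{dist}(G)$ | Cut-norm distance from $G$ to the model | 1 |
| $\tau$ | Upper bound on $\Lambda(U)^{1/6}$ | 4 |
| $H$, $\Gamma$ | Graphs built by procedure Cluster | 4 |
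| $J$ | Jaccard distance between neighborhoods in $\Gamma$ | 4 |
| $\kappa(F,K)$ | Joint cumulant of the edge variables of $F$ | 5 |
| $\mathcal F$ | The 2-connected graphs on three to five vertices | 5 |
| $\mathcal C_T$ | Cone of attainable cumulants of type $T$ | 5 |
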